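# Approximating min-sum ℓ-diversity clustering on the line

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $C$ be a set of $n$ points on the line, each carrying one of $m$ colors, and let $\ell$ be a positive integer. Coordinates are rational and may coincide. A *cluster* is a set of at least $\ell$ points with pairwise different colors, and an *ℓ-diversity clustering* is a partition of $C$ into clusters. In the *min-sum* version, its cost is the sum of the diameters of the clusters. We assume that a clustering exists, which holds exactly when no color has more than $\lfloor n/\ell\rfloor$ points [9]. We write $\mathrm{OPT}$ for the minimum cost and $L$ for the distance between the two outermost points.

The problem comes from privacy-preserving data publication, where a few records may also be withheld. A *clustering with $z$ outliers* is an ℓ-diversity clustering of all but $z$ points. We always compare its cost with $\mathrm{OPT}$, the optimum for the whole of $C$.

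Li, Yi and Zhang [9] gave a 2-approximation for minimizing the largest radius in any metric. Akagi and Nakano [2] solved the min-max version on the line in $O(2^m(n/m+1)^m)$ time, and remarked that the min-sum version can be solved in the same time. Ghinita et al. [7] treated a related one-dimensional problem, also in time exponential in $m$. For the sum of radii, constant ratios are known under lower bounds on cluster sizes [1] and under fairness constraints [4]. They are also known under any mergeable constraint whose $k$-center version has a constant ratio, in time exponential in the number of clusters [5]. All these constraints survive the merging of two clusters, while distinctness of colors does not.

We ask how well the min-sum version can be approximated on the line when $m$ and $\ell$ are part of the input. We know of no earlier approximation algorithm or hardness result for it. We prove the following for all fixed $\varepsilon,\delta\in(0,1)$.

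| Outliers allowed | Cost attained in polynomial time | Cost that is NP-hard to guarantee |
|---|---|---|
| none | $\min\{3\,\mathrm{OPT},\ \mathrm{OPT}+2L\}$ | $(2-\varepsilon)\mathrm{OPT}$, and $\mathrm{OPT}+(1-\varepsilon)L$ |
| from $\ell-1$ to $\ell n^{1-\delta}$ | $\mathrm{OPT}+L$ | $(2-\varepsilon)\mathrm{OPT}$, and $\mathrm{OPT}+(1-\varepsilon)L$ |
| $\varepsilon n$ | $\mathrm{OPT}$ | — |

Thus, unless P = NP, the additive error $L$ is optimal throughout the second row, and $\varepsilon n$ in the third row cannot be lowered to $n^{1-\delta}$. The hardness holds already for $m=\ell+1$. The bounds in the first row do not meet.

Section 2 gives the algorithm without outliers, and Section 3 the two algorithms with outliers. Section 4 proves the hardness, and Section 5 concludes.

## 2 Our algorithm

We solve a linear program, remove the nestings among its fractional clusters, and bundle them from left to right into groups of weight one. The bundling is in the spirit of Shmoys and Tardos [11].

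Let $C^j$ be the set of points of color $j$. A *window* is a closed interval whose ends are coordinates of points, and $|I|$ denotes the length of a window $I$. Given a list of windows $I$ with weights $y_I\ge0$, and an integer $r$, consider the following system in variables $f(c,I)\ge 0$, defined for points $c$ lying in $I$:

$$\sum_I f(c,I)\le 1,\qquad \sum_{c\in C^j}f(c,I)\le y_I,\qquad \sum_c f(c,I)\ge \ell y_I,\qquad \sum_{c,I}f(c,I)\ge r. \tag{1}$$

The first three constraints are imposed for all $c$, $j$ and $I$. With unit weights this is a flow problem, essentially that of [9].

**Lemma 1.** Suppose that all weights are 1. Then (1) is solvable if and only if there are disjoint clusters, one inside each window, containing at least $r$ points in total. Such clusters can be found in polynomial time.

**Proof.** Take arcs of capacity 1 from a source to each point, from each $c\in C^j$ to a node $(I,j)$ for every window $I$ containing $c$, and from $(I,j)$ to a node $I$. Join $I$ to a sink by an arc with lower bound $\ell$. The solutions of (1) are the flows of value at least $r$. All bounds are integers, so the claim follows from the integrality of flows. □

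The next lemma is a min-sum counterpart of the monotonicity lemma of [2].

**Lemma 2.** Suppose that $k$ disjoint clusters lie in $k$ windows, one in each. Let $a_1\le\dots\le a_k$ be the left ends and $b_1\le\dots\le b_k$ the right ends of the windows, sorted separately. Then the same points can be partitioned into $k$ clusters, the $i$-th of which lies in $[a_i,b_i]$.

**Proof.** List the windows by their left ends and sort the right ends by exchanging inverted pairs. It suffices to handle one exchange. So let $X\subseteq[a,b']$ and $Y\subseteq[a',b]$ be clusters, where $a\le a'\le b\le b'$. We construct clusters $X'\subseteq[a,b]$ and $Y'\subseteq[a',b']$.

For each color occurring in both $X$ and $Y$, put the left one of its two points into $X'$ and the other into $Y'$. This respects the windows, since one of the two points lies in $[a',b]$. Let $h$ be the number of these colors.

The remaining points have pairwise different colors. Put each remaining point of $X$ into $X'$ if it lies in $[a,b]$, and into $Y'$ otherwise. Say that $X'$ receives $p$ of them and $Y'$ receives $q$. Since $p+q\ge\ell-h$, the two sets together still lack

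$$\max\{0,\ell-h-p\}+\max\{0,\ell-h-q\}\le\max\{0,\ell-h\}$$

points. At least this many points of $Y$ remain, and they lie in both windows. We use them to fill up the two sets, and place any surplus arbitrarily. □

Let $F$ be a list of windows, $J$ a window, and $k,r\ge0$ integers. The linear program $LP(F,J,k,r)$ uses the windows of $F$, each with weight 1. In addition it uses every window contained in $J$ as a *free* window with a variable weight. The free weights must sum to $k$, and (1) must hold. The objective is to minimize $\sum y_I|I|$ over the windows of both kinds. A nonempty $F$ is needed only in Section 3.

Take a rational solution, and let $K$ be a common denominator of its weights. Replace every point by $K$ copies and every window $I$ by $Ky_I$ copies of weight 1. Give each pair consisting of a copy of $c$ and a copy of $I$ the value $f(c,I)/(Ky_I)$. This solves (1) for the copies, with $Kr$ in place of $r$. Apply Lemma 1, and then apply Lemma 2 to the free windows. We obtain disjoint clusters containing at least $Kr$ copies in total, namely

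- $K$ clusters inside each window of $F$, and
- clusters $D_i\subseteq[a_i,b_i]$ for $i=1,\dots,Kk$, where both sequences $a_i$ and $b_i$ are nondecreasing.

Here $\frac1K\sum_i(b_i-a_i)$ is the contribution of the free windows to the objective. We call this the *blow-up* of the solution. Its clusters are used only in proofs. The algorithms need just the sequences $a_i$ and $b_i$. Each consists of at most $n$ runs of equal values, and these runs are computed from the weights in polynomial time.

**Lemma 3.** From a solution of $LP(F,J,k,r)$ of value $\rho$, one can compute in polynomial time disjoint clusters that contain at least $r$ points and cost at most $\rho+2|J|$.

**Proof.** For $t=1,\dots,k$, the *$t$-th group* consists of the clusters $D_i$ with $(t-1)K<i\le tK$. It lies in the window $W_t=[a_{(t-1)K+1},\,b_{tK}]$. Each window of $F$ also has a group of $K$ clusters. For each of these windows $W$, let $f(c,W)$ be the number of copies of $c$ in its group, divided by $K$. This solves (1) with unit weights, so Lemma 1 gives the clusters.

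Let $\bar b_t$ be the average of $b_i$ over the $t$-th group. We have $b_{tK}\le\bar b_{t+1}$ for $t<k$, and $b_{kK}\le\bar b_1+|J|$. Hence $\sum_t b_{tK}\le\frac1K\sum_i b_i+|J|$. Symmetrically, $\sum_t a_{(t-1)K+1}\ge\frac1K\sum_i a_i-|J|$. Subtracting gives the bound. □

To turn the additive error into a ratio, we cut $C$ into blocks by dynamic programming. Let $x_1<\dots<x_\nu$ be the distinct coordinates. A *block* is the set of all points in a window.

**Algorithm 1** approximate min-sum clustering $(C,\ell)$

```
cost(0) = 0
for i = 1 to ν do
  cost(i) = ∞
  for i' = 1 to i do
    let B be the block in J = [x_i', x_i]
    for k = 1 to |B| do
      if LP(∅, J, k, |B|) is feasible for the point set B then
        round an optimal solution to a clustering P of B   // Lemma 3 //
        cost(i) = min{ cost(i), cost(i' − 1) + (cost of P) }
      end if
    end for
  end for
end for
return the clustering that attains cost(ν)
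```

Consider the convex hulls of the clusters of an optimal clustering, and let $J_1,J_2,\dots$ be the connected components of their union. The optimal clusters inside each component give a feasible solution of one of the programs above. So the output costs at most $\mathrm{OPT}+2\sum_i|J_i|$, and $\sum_i|J_i|\le\min\{\mathrm{OPT},L\}$.

The algorithm solves $O(n^3)$ linear programs and flow problems, each of polynomial size. This proves the following.

**Theorem 1.** On the line, an ℓ-diversity clustering of cost at most $\min\{3\,\mathrm{OPT},\ \mathrm{OPT}+2L\}$ can be found in polynomial time.

## 3 Our algorithms with outliers

Lemma 3 pays once for the left ends and once for the right ends. We save one of these payments by shifting the boundaries between the groups. The first group then becomes too large and the last too small, but only the last one causes a loss.

**Lemma 4.** From a solution of $LP(\emptyset,[x_1,x_\nu],k,n)$ of value $\rho$, one can compute in polynomial time a clustering with at most $\ell-1$ outliers and cost at most $\rho+L$.

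**Proof.** If $k=1$, then (1) shows that $C$ is itself a cluster, of cost $L$. Let $k\ge2$ and take the blow-up, which now contains all copies of all points. For $s\in\{1,\dots,K\}$ and $1\le t<k$, put $p_t=tK+s$. Define

$$W_1=[x_1,b_{p_1}],\qquad W_t=[a_{p_{t-1}},b_{p_t}]\ \ (1<t<k),\qquad W_k=[a_{p_{k-1}},x_\nu].$$

Their total length is $L+\sum_{t<k}(b_{p_t}-a_{p_t})$, and its average over $s$ is at most $L+\rho$. Fix the best $s$. It can be found in polynomial time, because as $s$ increases the total changes only when some $p_t$ enters a new run of one of the two sequences.

Cut the sequence $D_1,\dots,D_{Kk}$ just before each index $p_t$. This gives $k$ groups, and the $t$-th lies in $W_t$. The first group has between $K$ and $2K-1$ clusters, the last has at most $K$, and the others have exactly $K$.

Take $K$ clusters from each of the first $k-1$ groups and average them as in Lemma 3. By Lemma 1 with $r=0$, we find disjoint clusters inside $W_1,\dots,W_{k-1}$. For each color $j$, they define a matching in the bipartite containment graph between $C^j$ and $W_1,\dots,W_k$.

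This graph satisfies Hall's condition for $C^j$. Indeed, suppose that $X\subseteq C^j$ meets exactly $h$ of the windows. The $K|X|$ copies of its points lie in different clusters, all belonging to the corresponding $h$ groups. Hence $K|X|\le Kh+K-1$, and so $|X|\le h$.

As in [9], we now augment each matching along alternating paths until all of $C^j$ is matched. A matched window stays matched. At the end every point is assigned to a window, no window has two points of one color, and each of $W_1,\dots,W_{k-1}$ has at least $\ell$ points. If $W_k$ has fewer than $\ell$ points, we declare them outliers. □

We try all $k\le n$. For one of them the optimal value is at most $\mathrm{OPT}$.

**Theorem 2.** On the line, a clustering with at most $\ell-1$ outliers and cost at most $\mathrm{OPT}+L$ can be found in polynomial time.

Next we allow $\varepsilon n$ outliers. As is usual for approximation schemes [8], we cut the instance into independent parts at a small loss. Where few clusters overlap, a cut destroys few clusters. Where many overlap, the error of Lemma 3 is small compared with the cost.

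As in [2], we may assume that every cluster has fewer than $2\ell$ points. Splitting off the leftmost $\ell$ points of a larger cluster does not increase the sum of the diameters.

**Lemma 5.** For every integer $q\ge1$, a clustering with at most $2n/q$ outliers and cost at most $(1+2/q)\mathrm{OPT}$ can be found by solving $n^{O(q^2)}$ linear programs and flow problems.

**Proof.** For every block, solve and round all programs $LP(F,J,k,r)$ on that block in which $k,r\le n$ and $F$ has fewer than $q^2$ windows. Keep the cheapest result for each block and each $r$. Dynamic programming over the right end of the last block and the sum of the values $r$ then gives a cheapest combination, over all partitions into blocks, in which this sum is at least $n-2n/q$.

To bound its cost, fix an optimal clustering whose $k^*\le n/\ell$ clusters have fewer than $2\ell$ points each. Let $\mathrm{dep}(x)$ be the number of clusters whose hull $[a,b]$ satisfies $a\le x<b$. Then $\int\mathrm{dep}(x)\,dx=\mathrm{OPT}$.

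Put $z_0=-\infty$. While $z_{i-1}<x_\nu$, consider the clusters whose left ends exceed $z_{i-1}$.

- If there are fewer than $q^2$ of them, put $w_i=z_i=x_\nu$.
- Otherwise let $w_i$ be the $q^2$-th smallest of their left ends, counted with multiplicity. Let $z_i$ be the least $x\ge w_i$ with $\mathrm{dep}(x)\le q$. It is the coordinate of a point.

Partition $C$ into the blocks $C\cap(z_{i-1},z_i]$, and discard the clusters that meet two or more blocks. The second case occurs at most $k^*/q^2$ times, and each time at most $q$ clusters are cut. So at most $2\ell k^*/q\le 2n/q$ points are discarded.

In the $i$-th block, fewer than $q^2$ surviving clusters start before $w_i$. Take their hulls as $F$. All other surviving clusters lie in $J=[w_i,z_i]$, so the survivors form a feasible solution of one of our programs. Finally, $\mathrm{dep}(x)>q$ on the disjoint intervals $[w_i,z_i)$. Hence the total rounding error is at most $2\sum_i(z_i-w_i)\le2\,\mathrm{OPT}/q$. □

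Let $q=\lceil8/\varepsilon\rceil$. If $n<q\ell$, every clustering has fewer than $q$ clusters. We then find an optimal one by applying Lemma 1 to all lists of fewer than $q$ windows.

Otherwise we apply Lemma 5 and split the large clusters. Of the resulting $h\le n/\ell$ clusters we discard the $\lceil2h/q\rceil$ with the largest diameters. The remaining cost is at most $(1-2/q)(1+2/q)\mathrm{OPT}\le\mathrm{OPT}$. The number of outliers is at most $2n/q+2\ell(2h/q+1)\le8n/q$.

**Theorem 3.** On the line, for every fixed $\varepsilon\in(0,1)$, a clustering with at most $\varepsilon n$ outliers and cost at most $\mathrm{OPT}$ can be found in polynomial time.

## 4 Hardness

We reduce from Label Cover. An instance is a loopless graph $G=(V,E)$ with a nonempty relation $\Pi_e\subseteq\{1,\dots,R\}^2$ for each edge $e=uv$. A labeling $\varphi:V\to\{1,\dots,R\}$ *satisfies* $e$ if $(\varphi(u),\varphi(v))\in\Pi_e$. We use the following consequence of the PCP theorem and parallel repetition [3, 10]. For every $\eta>0$ there is a constant $R$ such that it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most $\eta|E|$ edges.

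Our points lie at integers, so the cost is the sum, over the unit gaps, of the number of clusters crossing the gap. For a no-instance, one gadget will force two crossings on a small fraction of its length. For a yes-instance a far smaller fraction suffices. We amplify the difference by nesting gadgets on several scales, in the spirit of the layered construction of Chuzhoy and Naor [6].

**Parameters.** Fix $\varepsilon\in(0,1/4)$ and $\delta\in(0,1)$. Put $\lambda=\lceil8(1+\ln(1/\varepsilon))/\varepsilon\rceil$, and take a Label Cover instance with $\eta=2/\lambda^2$ and no isolated vertices. Number its edges $1,\dots,\mu$. Put

$$M=2(\lambda+R)\mu+2,\qquad \gamma=\frac{\lambda\mu}{4M},\qquad H=\left\lceil\frac{\ln(1/\varepsilon)}{\gamma}\right\rceil,\qquad N=M^H.$$

Since $\lambda/(8(\lambda+R+1))\le\gamma\le1/8$, the number $H$ is bounded by a constant. Also $(1-\gamma)^H\le\varepsilon$ and $N\ge1/\varepsilon$.

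**Gadgets.** The *positions* are $0,1,\dots,N$. For $g=1,\dots,N$, *gap* $g$ lies between positions $g-1$ and $g$. For $1\le h\le H$, each interval $[iM^h,(i+1)M^h]\subseteq[0,N]$ with $i$ an integer is a *gadget of level $h$*. It consists of $M$ *cells* of length $M^{h-1}$. From left to right, the cells are grouped into *zones* as follows:

$$X_\mu,\dots,X_1,\quad\text{one spare cell},\quad\text{all }Z_{v,\alpha}\text{ in any order},\quad Y_1,\dots,Y_\mu,\quad\text{one spare cell}.$$

Each $X_e$ and each $Y_e$ has $\lambda$ cells. For each vertex $v$ and label $\alpha$, the zone $Z_{v,\alpha}$ has $\deg(v)$ cells.

In each gadget, the *source* of edge $e$ is the right end of $X_e$, and its *sink* is the right end of $Y_e$. At level $h$ these positions are multiples of $M^{h-1}$ but not of $M^h$. So the sources and sinks of all gadgets are pairwise different.

At level $h$, put $s(p)=(|\Pi_e|-1)K_h$ if $p$ is a source of $e$, and $s(p)=K_h$ if $p$ is a sink. Put $s(p)=0$ at positions that are neither sources nor sinks. Here

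$$K_h=N+S_{h-1}+1,$$

where $S_h$ is the sum of $s(p)$ over the sources and sinks of levels at most $h$, and $S_0=0$. Finally, put

$$k=N+S_H,\qquad T(g)=g-1+\sum_{p<g}s(p).$$

**Colors.** We specify a color $j$ by its total number of points and by an *offset* $\pi_j(g)\in\{-1,0,1\}$ for each gap. Exactly $T(g)+\pi_j(g)$ of its points lie to the left of gap $g$.

- There are $k+1$ *plain colors*. Each has $k$ points and offset 0 everywhere.
- Each gap $a$ has an *anchor color*. It has $k$ points, and its offset is 0 for $g\le a$ and 1 for $g>a$.
- For each gadget, say of level $h$, each edge $e=uv$ and each pair $(\alpha,\beta)\in\Pi_e$, there are $K_h$ *pair colors* with $k-1$ points each. Their offset is 1 on all gaps left of the source of $e$ in this gadget. It is $-1$ on the zones $Z_{u,\alpha}$ and $Z_{v,\beta}$ of this gadget, and on all gaps right of the sink of $e$ in this gadget. Elsewhere it is 0.

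This prescribes a nonnegative number of points of each color at each position. Indeed, $T$ increases by at least 1 from one gap to the next, while an offset changes by at most 1. At the two ends, $T(1)=0$ and $T(N)=k-1$, all offsets at gap 1 are nonnegative, and pair colors have offset $-1$ at gap $N$.

Let $m$ be the number of colors and put $\ell=m-1$. Thus **a cluster misses at most one color**.

Let $n_0$ be the number of points constructed so far. The final instance consists of $t=\lceil(n_0^2/\varepsilon)^{1/\delta}\rceil$ *copies* of this set, using the same colors and translated by $0,N,\dots,(t-1)N$. It has $n=tn_0$ and $L=tN$, and

$$\ell n^{1-\delta}\le n_0^2\,t^{1-\delta}\le\varepsilon t. \tag{2}$$

Since $H$ is bounded, the construction has polynomial size.

**Lemma 6.** The instance always has an ℓ-diversity clustering. For a yes-instance, $\mathrm{OPT}\le(1+\varepsilon)L$.

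**Proof.** We cluster each copy separately. Create $k$ *rows* in the following order: $s(0)$ rows for position 0, one row for gap 1, $s(1)$ rows for position 1, one row for gap 2, and so on. The row for gap $g$ has number $T(g)+1$.

Choose a pair in $\Pi_e$ for each edge $e$. In each gadget, match the $K_h$ colors of the chosen pair with the rows of the sink of $e$. Match the other pair colors of $e$ with the rows of its source. Now deal the points of every color, from left to right, to the rows in order, letting each pair color skip its matched row. Every row misses at most one color, so the rows form a clustering.

For a yes-instance, choose the pairs given by a labeling $\varphi$ that satisfies all edges. Call a gap *open* if it lies in a zone $Z_{v,\varphi(v)}$ of some gadget. These zones occupy $2\mu$ of the $M$ cells of each gadget. So the fraction of open gaps is at most $2\mu H/M=8\gamma H/\lambda\le\varepsilon$.

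Fix a gap $g$ and a color $j$, and write $T=T(g)$. The $i$-th point of color $j$ goes to row $i+1$ if $j$ skips one of the first $i$ rows, and to row $i$ otherwise.

- Suppose that $j$ skips one of the first $T$ rows. Then $g$ is right of its source, so $\pi_j(g)\in\{-1,0\}$. Its points left of $g$ go to rows at most $T+1$, and its points right of $g$ go to rows at least $T+1$.
- Otherwise $j$ skips none of the first $T+1$ rows. Its points left of $g$ go to rows at most $T+1$, and its points right of $g$ go to rows at least $T+1+\pi_j(g)$. If $\pi_j(g)=-1$, then $g$ is right of its source, so $j$ skips a row of its sink, and this sink is right of $g$. Then $j$ belongs to a chosen pair and $g$ is open.

Hence only row $T+1$ can cross a gap that is not open, and only rows $T$ and $T+1$ can cross an open gap. The copy costs at most $(1+\varepsilon)N$. □

Now fix any clustering with outliers of the whole instance, and a copy that contains no outlier. For a gap $g$ of this copy, let $\mathrm{dep}(g)$ be the number of clusters with points on both sides of $g$. For gaps $a<b$ of the copy, let $\kappa(a,b)$ be the number of clusters lying entirely between them, and put $\Delta(a,b)=T(b)-T(a)$. Exactly $\Delta(a,b)+\pi_j(b)-\pi_j(a)$ points of color $j$ lie between the two gaps.

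A gap $g$ is *thin* if $\mathrm{dep}(g)\le1$. A zone is *thick* if it contains no thin gap.

**Lemma 7.** Let $a<b$ be gaps of the copy.

(a) $\Delta(a,b)+1-\mathrm{dep}(a)-\mathrm{dep}(b)\le\kappa(a,b)\le\Delta(a,b)$. In particular, at most one gap of the copy has $\mathrm{dep}=0$.

(b) If $a$ and $b$ are thin, $\pi_j(a)=1$ and $\pi_j(b)=-1$, then some cluster between $a$ and $b$ misses color $j$.

**Proof.** Write $\Delta=\Delta(a,b)$ and $\kappa=\kappa(a,b)$.

(a) The anchor color of $a$ has $\Delta+1$ points between the gaps. They belong to different clusters, each of which lies between the gaps or crosses one of them. This gives the lower bound.

Suppose that $\kappa=\Delta+x$ with $x\ge1$. Each plain color has only $\Delta$ points between the gaps, so at least $x$ of the $\kappa$ clusters miss it. A cluster misses at most one color, so $(k+1)x\le\Delta+x$. This contradicts $\Delta<k$.

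(b) By (a), $\kappa\ge\Delta-1$. Only $\Delta-2$ points of color $j$ lie between the gaps. □

**Lemma 8.** In every gadget of the copy and for every edge $e=uv$, either $X_e$ is thick, or $Y_e$ is thick, or both $Z_{u,\alpha}$ and $Z_{v,\beta}$ are thick for some $(\alpha,\beta)\in\Pi_e$.

**Proof.** Suppose that this fails in a gadget of level $h$, and take thin gaps $a$ in $X_e$ and $b$ in $Y_e$. The gadget has $D=K_h\sum_{e'\le e}|\Pi_{e'}|$ pair colors belonging to the edges $1,\dots,e$. All of them have offset 1 at $a$.

Those of the edges $e'<e$ have offset $-1$ at $b$. By assumption, each pair color of $e$ has offset $-1$ at some thin gap of a zone $Z_{u,\alpha}$ or $Z_{v,\beta}$, and this gap lies between $a$ and $b$. By Lemma 7(b), each of the $D$ colors is therefore missed by a cluster between $a$ and $b$. These clusters are different, so $D\le\kappa(a,b)\le\Delta(a,b)$.

On the other hand, $\Delta(a,b)=b-a+\sum_{a\le p<b}s(p)$. At level $h$, the sum includes exactly the sources of the edges $1,\dots,e$ and the sinks of the edges $1,\dots,e-1$ of this gadget. They contribute $D-K_h$. Lower levels contribute at most $S_{h-1}$, and higher levels contribute nothing. Hence

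$$\Delta(a,b)\le N+S_{h-1}+D-K_h=D-1,$$

which is a contradiction. □

**Lemma 9.** For a no-instance, the sum of $\mathrm{dep}(g)$ over the gaps of the copy is at least $(2-2\varepsilon)N$.

**Proof.** We first show that in every gadget the thick zones contain at least $\gamma M=\lambda\mu/4$ cells. Suppose not. Then fewer than $\mu/4$ edges $e$ have $X_e$ or $Y_e$ thick. Let $A_v=\{\alpha: Z_{v,\alpha}\text{ is thick}\}$. We have

$$\sum_{uv\in E}(|A_u|+|A_v|)=\sum_v\deg(v)|A_v|<\lambda\mu/4,$$

so fewer than $\mu/4$ edges have $|A_u|+|A_v|>\lambda$.

More than $\mu/2$ edges remain. For each of them $|A_u||A_v|\le\lambda^2/4$, and $A_u\times A_v$ meets $\Pi_e$ by Lemma 8. Choose the label of each $v$ independently and uniformly from $A_v$, or arbitrarily if $A_v$ is empty. The expected number of satisfied edges exceeds $(\mu/2)(4/\lambda^2)=\eta\mu$. This is impossible for a no-instance.

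Thus at most $(1-\gamma)M$ cells of any gadget contain a thin gap. Each cell is a gadget of the next lower level or a single gap. By induction on the level, the copy has at most $(1-\gamma)^HN\le\varepsilon N$ thin gaps. At most one of them has $\mathrm{dep}=0$, so the sum is at least $2N-\varepsilon N-1\ge(2-2\varepsilon)N$. □

By (2), a clustering with at most $\ell n^{1-\delta}$ outliers leaves at least $(1-\varepsilon)t$ copies without an outlier. For a no-instance, its cost is therefore at least $(1-\varepsilon)(2-2\varepsilon)L\ge(2-4\varepsilon)L$. We combine this with Lemma 6 and rescale $\varepsilon$.

**Theorem 4.** Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. For feasible instances on the line with $m=\ell+1$, where $\ell$ is part of the input, it is NP-hard to distinguish the following two cases:

- $\mathrm{OPT}\le(1+\varepsilon)L$.
- Every clustering with at most $\ell n^{1-\delta}$ outliers costs at least $(2-\varepsilon)L$.

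Consequently, unless P = NP, for no $\varepsilon'>0$ can a polynomial-time algorithm with at most $\ell n^{1-\delta}$ outliers guarantee cost $\mathrm{OPT}+(1-\varepsilon')L$ or cost $(2-\varepsilon')\mathrm{OPT}$.

One color beyond $\ell$ is the least for which hardness is possible. If $m=\ell$, every cluster contains every color. Then the $i$-th point of each color lies in the $i$-th window of Lemma 2, so grouping the $i$-th points of all colors is optimal.

## 5 Conclusion

For min-sum ℓ-diversity clustering on the line with any number of colors, we gave a 3-approximation and showed that every constant ratio below 2 is NP-hard. With $\ell-1$ outliers the additive error can be brought down to $L$. Unless P = NP, its coefficient 1 cannot be improved even with $\ell n^{1-\delta}$ outliers. With $\varepsilon n$ outliers the error disappears.

We have not determined the best ratio without outliers. Unless P = NP, it lies between 2 and 3.

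## References

[1] S. Ahmadian and C. Swamy, "Approximation algorithms for clustering problems with lower bounds and outliers", Proc. of ICALP 2016; arXiv:1608.01700.

[2] T. Akagi and S. Nakano, "ℓ-diversity clustering on the line", Proc. of FIT 2016, A-001, 2016.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems", Journal of the ACM, 45, pp. 501–555, 1998.

[4] S. Bagheri Nezhad, S. Bandyapadhyay and T. Chen, "Polynomial-time constant-approximation for fair sum-of-radii clustering", arXiv:2504.14683, 2025.

[5] L. Carta, L. Drexler, A. Hennes, C. Rösner and M. Schmidt, "FPT approximations for fair k-min-sum-radii", arXiv:2410.00598, 2024.

[6] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling", Journal of the ACM, 53, pp. 707–721, 2006.

[7] G. Ghinita, P. Karras, P. Kalnis and N. Mamoulis, "Fast data anonymization with low information loss", Proc. of VLDB 2007, pp. 758–769, 2007.

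[8] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI", Journal of the ACM, 32, pp. 130–136, 1985.

[9] J. Li, K. Yi and Q. Zhang, "Clustering with diversity", Proc. of ICALP 2010, LNCS 6198, pp. 188–200, 2010; arXiv:1004.2968.

[10] R. Raz, "A parallel repetition theorem", SIAM Journal on Computing, 27, pp. 763–803, 1998.

[11] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem", Mathematical Programming, 62, pp. 461–474, 1993.
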